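\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,mdframed}
\usepackage{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\target}{v^{*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pleaf}{P_{\mathrm{leaf}}}
\newcommand{\Plock}{P_{\mathrm{lock}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\title{Noise Can Make Graph Searching Exponentially Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for a target vertex in a connected graph. A queried vertex either confirms that it is the target or names a neighbor on a shortest path to it, ties are broken adversarially, and each reply is wrong with probability $p$. Fix $0<p<\frac12$ and the failure probability. It is known that $(1+o(1))\log_2 n/I(p)$ queries suffice on $n$ vertices, where $I(p)=1-H(p)$, against $\log_2 n$ without noise. We ask how much noise costs on a \emph{given} graph, compared with the best noiseless strategy for that graph.

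The cost can be exponential. Among graphs with at most $n$ vertices that can be searched with $d$ noiseless queries, the largest noisy query complexity is $\Theta(\min\{(1-p)^{-d},\log n\})$. Moreover, the bound $\log_2 n/I(p)$ is optimal, including its leading constant, on some graphs that need only $\bigo(\log\log n)$ noiseless queries. The gap comes from the freedom to break a tie differently when a query is repeated. Without this freedom the worst case is $\Theta(d\log d)$, and we determine its leading constant. On trees it is $\Theta(d)$.
\end{abstract}

\noindent\textbf{Keywords:} Graph Searching, Noisy Queries, Query Complexity, Lower Bounds

\section{Introduction}

\subsection{Problem statement}

A target $\target$ is hidden in a known connected graph $G$, which is simple, undirected and unweighted. A \emph{strategy} queries vertices adaptively. A correct reply to a query $q$ states that $q=\target$, or gives a neighbor of $q$ on a shortest path to $\target$. Each reply is incorrect with probability $0<p<\frac12$, independently, and an adversary chooses which correct or incorrect reply is given.

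Without noise, $\log_2 n$ queries suffice on every $n$-vertex graph~\cite{EKS}. Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU} showed that with noise
\begin{equation}\label{eq:DLU}
\frac{1}{I(p)}\left(\log_2 n+\bigo\bigl(\sqrt{\log n\log\delta^{-1}}\bigr)+\bigo(\log\delta^{-1})\right)
\end{equation}
queries find the target with probability at least $1-\delta$. Here $I(p)=1-H(p)$, and $H$ is the binary entropy function. These bounds suggest that noise slows the search down by a factor of $1/I(p)$.

However, both bounds describe the hardest graph of a given size. One reply may carry many bits, and many graphs can be searched much faster. Let $D(G)$ be the optimal worst-case number of queries of a deterministic strategy for $G$ without noise. Let $N(G)$ be the optimal worst-case number of queries of a randomized strategy for $G$ with noise $p$ and failure probability at most $\delta$. Our question is the following.
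\begin{center}
\emph{Can $\log_2 n$ in~\eqref{eq:DLU} be replaced by $D(G)$? If not, how large can $N(G)$ be in terms of $D(G)$?}
\end{center}

\subsection{Overview of our results}

A run of the best noiseless strategy meets no error with probability $(1-p)^{D(G)}$. One can therefore restart it until, most likely, some run is free of errors. Our main result is that on some graphs the resulting exponential cost is unavoidable.

In Theorems~\ref{thm:main}--\ref{thm:consistent} the parameters $0<p<\frac12$ and $0<\delta<1$ are fixed, and the asymptotic notation may depend on them.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and $d$, the maximum of $N(G)$ over graphs $G$ with at most $n$ vertices and $D(G)\le d$ is
$$\Theta\left(\min\left\{(1-p)^{-d},\ \log n\right\}\right).$$
In particular, the maximum of $N(G)$ over all graphs with $D(G)\le d$ is $\Theta((1-p)^{-d})$.
\end{theorem}

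Once the first term exceeds the second by a suitable constant factor, not even the leading constant of~\eqref{eq:DLU} can be improved.

\begin{theorem}\label{thm:sharp}
For every sufficiently large $n$ there is a graph $G$ with at most $n$ vertices such that
$$D(G)\le\frac{\log_2\log_2 n}{\log_2\frac1{1-p}}+\bigo(1)\qquad\text{and}\qquad N(G)\ge(1-o(1))\,\frac{\log_2 n}{I(p)}.$$
\end{theorem}

By Theorem~\ref{thm:main}, this bound on $D(G)$ is the best possible up to the additive constant.

The remaining results locate the source of the gap. Call an adversary \emph{consistent} if, together with the target, it fixes one correct reply for each vertex and never gives another correct reply. When shortest paths are unique, every adversary is consistent. Let $N^{\mathrm c}(G)$ be the analogue of $N(G)$ for consistent adversaries, and let $\Gamma=\frac{1-p}{p}$.

\begin{theorem}\label{thm:consistent}
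As $d\to\infty$, the maximum of $N^{\mathrm c}(G)$ over graphs with $D(G)\le d$ is
$$(1+o(1))\,\frac{d\log_2 d}{(1-2p)\log_2\Gamma}.$$
\end{theorem}

For trees, our first question has a positive answer up to a constant factor.

\begin{theorem}\label{thm:trees}
For every tree $G$, every $0<p<\frac12$ and every $0<\delta<1$,
$$N(G)=\bigo\left(\frac{D(G)+\log\delta^{-1}}{I(p)}\right),$$
where the hidden constant is absolute.
\end{theorem}

Table~\ref{tab:res} collects the results. Its lower bound for trees is immediate: a path on $2^d$ vertices has $D(G)\le d$ and at most three possible replies per query.

\begin{table}[htb]
\caption{The largest noisy query complexity when $D(G)\le d$, for fixed $p$ and $\delta$.}
\label{tab:res}
\centering
\begin{tabular}{lcr}
\toprule
\emph{Setting} & \emph{Query complexity} & \emph{Reference}\\
\midrule
Trees & $\Theta(d)$ & Thm.~\ref{thm:trees}\\
All graphs, consistent adversary & $\Theta(d\log d)$ & Thm.~\ref{thm:consistent}\\
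All graphs, arbitrary adversary & $\Theta((1-p)^{-d})$ & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with previous works}

\subsubsection{Upper bounds}
The bound~\eqref{eq:DLU} refines those of Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS} and of Dereniowski et al.~\cite{DTUW}. All three depend on the graph only through $n$.

The closest precursor of our question is a remark in~\cite{EKS}. On a tree one can simulate a noiseless strategy by repeating each query and taking the majority. In a general graph this fails, because the correct replies may all differ. Theorem~\ref{thm:main} shows that no other method of simulation avoids an exponential loss. The upper bound in Theorem~\ref{thm:consistent} is the standard sequential form of majority voting, and the new part of that theorem is the lower bound.

For trees and fixed $p$, Emamjomeh-Zadeh and Kempe~\cite{EK18} use $\bigo(\operatorname{diam}(G)+\log\delta^{-1})$ queries. Since $D(G)\le\min\{\operatorname{diam}(G),\log_2 n\}$, Theorem~\ref{thm:trees} contains this bound and, up to a constant factor, the case of trees in~\eqref{eq:DLU}.

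\subsubsection{Lower bounds}
The known bounds of the form $\log_2 n/I(p)$ concern paths and linear orders~\cite{BH,GX}, where noiseless search already takes about $\log_2 n$ queries. We know of no earlier family of graphs with unbounded $N(G)/D(G)$ for fixed $p$ and $\delta$.

For Boolean functions, noise costs at most a logarithmic factor. This factor is necessary for parity~\cite{FRPU} and for many other functions~\cite{GLX25,GLX26}. The constant in Theorem~\ref{thm:consistent} is familiar from that line of work~\cite{GX,GLX25}. Those lower bounds do not transfer directly, because in graph search every auxiliary vertex of a reduction can be queried and can also be the target.

\subsection{Overview of the techniques}

Each hard target carries a \emph{key} with $k$ coordinates. For each coordinate there is a vertex whose replies are \emph{hints} about it, and a $(1-p)$-fraction of all hints is correct. Every tuple of hints names a \emph{lock}, and querying the lock reveals the target's position if all $k$ hints are correct. Thus $k+\bigo(1)$ noiseless queries are enough. In the noisy game the adversary returns a uniformly random hint. This is legal, since the hint is correct with probability $1-p$, and it carries no information at all. The strategy can then only guess locks, and a guess succeeds with probability about $(1-p)^k$. The locks are similar in spirit to the cheat sheets of Aaronson, Ben-David and Kothari~\cite{ABK}.

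The main work is to realize this scheme by shortest paths. No query may verify a single hint. Apart from the locks, no query may reveal the target's position faster than a binary channel does. Finally, all auxiliary vertices must themselves be easy to find without noise. We achieve this by gluing many copies of one tree along their leaves. The remaining queries are then handled by a volume argument in the style of Berlekamp~\cite{Ber}.

For the matching upper bound, plain restarts lose a factor of $d$. We remove it by letting runs share prefixes, and we analyze them by the second moment method for percolation on trees (cf.\ Lyons~\cite{Lyons}). For trees we reduce the search to online prediction and apply the regret bound of Alon et al.~\cite{Alon}.

\subsection{Other related work}
Onak and Parys~\cite{OP} compute optimal noiseless strategies for trees, and the hardness of computing $D(G)$ in general is studied in~\cite{EKS}. Deligkas, Mertzios and Spirakis~\cite{DMS} prove lower bounds for other reply models, with approximate shortest paths or several targets. Graph search underlies the framework for interactive learning of~\cite{EK17}, where several correct replies are common. Filmus et al.~\cite{FHMM} bound the mistakes of online learners under corrupted labels in terms of the Littlestone dimension.

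\section{Preliminaries}

\paragraph*{Model specifics}
We use the reply model of~\cite{DLU}. A reply to $q$ is either $q$ itself (a \emph{yes-answer}) or a neighbor of $q$ (a \emph{no-answer}). A yes-answer is correct if $q=\target$. A no-answer $u$ is correct if $\dist(u,\target)=\dist(q,\target)-1$. In each step an independent coin declares an \emph{error} with probability $p$. The adversary then picks an incorrect reply if there is an error, and a correct one otherwise.

The target is fixed before the search, and a strategy has to output it but need not query it. Our upper bounds allow the adversary to use the whole history. In our lower bounds the distribution of a reply depends only on the query and the target. We write $\varepsilon=\frac12-p$ and $[k]=\{1,\dots,k\}$.

\paragraph*{Common tools}
By Hoeffding's inequality~\cite{Hoe}, the number of errors in $T$ steps is at least $pT+x$ with probability at most $e^{-2x^2/T}$, and the same bound holds for the lower tail. By the gambler's ruin formula, the errors ever outnumber the correct replies by $\lambda$, counting from a given step, with probability at most $\Gamma^{-\lambda}$.

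\begin{proposition}[{\cite[Theorem~3 and Lemma~4]{EKS}}]\label{prop:halving}
Suppose that $\target$ is known to lie in a set $S$. After a correct no-answer at a vertex minimizing the sum of distances to $S$, at most half of $S$ remains possible. Hence $\lfloor\log_2|S|\rfloor$ noiseless queries identify $\target$.
\end{proposition}

The next lemma is proved in the appendix.

\begin{lemma}\label{lem:list}
Fix $p$ and $\delta$. Given a list of $M$ vertices that contains $\target$, one can find $\target$ with probability at least $1-\delta$ using $\bigo(M)$ noisy queries.
\end{lemma}

\section{The Hard Graphs}\label{sec:graphs}

\subsection{Construction}

The graph $G=G(k,r,m,s)$ has integer parameters
\begin{equation}\label{eq:params}
k\ge4,\qquad 1\le r\le 2^k/k,\qquad 2\le m\le k,\qquad 1\le s\le m .
\end{equation}
Put $h=rk+1$, and note that $h+2\le2^{k+1}$.

\paragraph*{The base tree}
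Take all words over $[k]$ of length at most $r$, with the empty word as the root. Make $w1$ a child of $w$ when $|w|<r$, and make $w(j+1)$ a child of $wj$ when $j<k$. The depth of a word is the sum of its letters, so it is less than $h$. To each word of length $r$ attach a pendant path ending at depth exactly $h$. This is the \emph{base tree} $B$. Its set of leaves $Y$ has size $k^r$, and the \emph{address} of a leaf is the word to which its path is attached.

A vertex of degree three in $B$ is a word $wj$ with $j<k$. Its children are the \emph{side child} $w(j+1)$ and one other vertex, the \emph{inner child}. The path from $wj$ to a leaf $y$ starts with the inner child if and only if $wj$ is a prefix of the address of $y$.

\paragraph*{Keys and clusters}
A \emph{key} is an element $f\in\mathbb Z_m^k$. A \emph{hint} $j\in\mathbb Z_m$ is \emph{valid for $f$ at position $i$} if $f_i-j\in\{0,\dots,s-1\}$ modulo $m$. At each position exactly $s$ hints are valid. A tuple $a\in\mathbb Z_m^k$ is \emph{open for $f$} if $a_i$ is valid for $f$ at position $i$ for all $i$. Each tuple is open for exactly $s^k$ keys.

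For each $y\in Y$ the graph contains a star called the \emph{cluster} $y$. Its center is the \emph{hub} $o_y$, and it has one \emph{keyed vertex} $(y,f)$ for each key $f$.

\paragraph*{Gadgets}
The rest of $G$ consists of disjoint rooted trees called \emph{gadgets}. Their leaves are called \emph{ports}, and each port has a label in $Y$. A leaf of a copy of $B$ is labeled by itself. Every port with label $y$ is adjacent to $o_y$. It is also adjacent to some keyed vertices of the cluster $y$, as follows.
\begin{itemize}
\item For each $i\in[k]$ there is a \emph{hint gadget}. Its root $c_i$ is adjacent to the roots of $m$ copies of $B$, one for each hint $j$. In the copy for $j$, the port $y$ is adjacent to $(y,f)$ if and only if $j$ is valid for $f$ at position $i$.
\item For each $a\in\mathbb Z_m^k$ there is a \emph{lock}. Its root $z_a$ is adjacent to the root of one copy of $B$, in which the port $y$ is adjacent to all keyed vertices $(y,f)$. In addition, for each $y\in Y$ a path with $h$ edges, the \emph{leg} $y$, starts at $z_a$. It ends in a port with label $y$, which is adjacent to $(y,f)$ if and only if $a$ is open for $f$.
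\end{itemize}
There are no other edges. We call a lock open if its tuple is open for the key of the target. A no-answer at the root of a gadget is named after the copy, hint or leg that it enters.

The \emph{line} of a port is the path in its gadget from the port to the root. It is a \emph{$y$-line} if the port has label $y$. A line has at most $h+2$ vertices.

\begin{lemma}\label{lem:size}
The graph $G$ has at most $k^{r+2k}$ vertices.
\end{lemma}
\begin{proof}
We have $|V(B)|\le(h+1)k^r$. The hint gadgets together have at most $2k^2(h+1)k^r$ vertices, the locks at most $2k^k(h+1)k^r$, and the clusters at most $(k^k+1)k^r$. The sum is at most $4(h+1)k^{r+k}\le2^{k+3}k^{r+k}\le k^{r+2k}$.
\end{proof}

\subsection{The noiseless strategy}

All ports of a copy have depth $h+1$ in their gadget, and all ports of legs have depth $h$. This gives the following fact about distances inside one gadget.
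\begin{itemize}
\item[$(*)$] If $w$ is a port nearest to a vertex $v$ of the gadget, then $v$ lies on the line of $w$. If $v$ lies on a $y$-line, then some port nearest to $v$ has label $y$.
\end{itemize}
Indeed, if $v$ is not the root, then the ports below $v$ are all equally far from it, and the other ports are farther. If $v$ is the root, then it lies on every line and has a nearest port of every label.

\begin{lemma}\label{lem:replies}
The correct replies have the following properties.
\begin{enumerate}
\item[(a)] If the leg $y$ is a correct reply to $z_a$, then $\target$ lies in the cluster $y$ or on a $y$-line.
\item[(b)] The copy is a correct reply to $z_a$ if and only if $\target$ lies in this copy, or $\target=(y,f)$ and $a$ is not open for $f$. In the latter case $\dist(z_a,\target)=h+2$.
\item[(c)] If $\target=(y,f)$, then the correct replies to $c_i$ are exactly the hints valid for $f$ at position $i$.
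\item[(d)] If $\target$ lies on a $y$-line, then every correct reply to $o_y$ is a port whose line contains $\target$.
\end{enumerate}
\end{lemma}
\begin{proof}
A path from $z_a$ can leave the lock only by stepping from a port into a cluster. This happens in step $h+1$ if it follows a leg, and in step $h+2$ if it goes through the copy. Distinct clusters are not adjacent. Therefore:
\begin{itemize}
\item each vertex of the lock has a unique shortest path from $z_a$, and this path stays in the lock;
\item the hub $o_y$, and each $(y,f)$ with $a$ open for $f$, is at distance $h+1$, attained only through the leg $y$;
\item every other keyed vertex $(y,f)$ is at distance $h+2$, attained through the copy and through the leg $y$, but through no other leg;
\item a port with label $y$ in another gadget is at distance $h+2$, attained only through the leg $y$.
\end{itemize}
This proves (a) and (b) unless $\target$ lies in another gadget. In that case take a shortest path from $z_a$ to $\target$, and let $w$ be the port at which it last enters that gadget. All ports of the gadget are equally far from $z_a$, so $w$ is a port nearest to $\target$ inside the gadget. By $(*)$, the target lies on the line of $w$. By the last item above, the path starts with the leg that has the label of $w$.

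For (c), a path from $c_i$ needs at least $h+2$ steps to reach a cluster. It can reach $(y,f)$ in exactly $h+2$ steps if and only if it enters the copy of a valid hint.

For (d), let $t$ be the distance inside the gadget from $\target$ to a nearest port. By $(*)$, some nearest port is adjacent to $o_y$, so $\dist(o_y,\target)\le t+1$. A path of length at most $t+1$ must last enter the gadget in its first step, and at a nearest port. Now apply $(*)$ again.
\end{proof}

\begin{mdframed}
\begin{algo}\label{alg:noiseless} (Noiseless search in $G$.)

\smallskip\noindent
Stop at any yes-answer. Query the roots of two different locks.
\begin{enumerate}
\item If one of the replies is a leg $y$, query $o_y$. If the reply is a keyed vertex, return it. If it is a port, search its line using Proposition~\ref{prop:halving}.
\item Otherwise query $c_1,\dots,c_k$, obtaining hints $a=(a_1,\dots,a_k)$. Query $z_a$, obtaining a leg $y$. Query $o_y$ and return the reply.
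\end{enumerate}
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:noiseless}
$D(G)\le k+4$.
\end{lemma}
\begin{proof}
In case 1, by Lemma~\ref{lem:replies}(a), the target is in the cluster $y$ or on a $y$-line. If it is in the cluster, then the reply to $o_y$ is the target itself. Otherwise part (d) applies. The number of queries is at most $3+\log_2(h+2)\le k+4$.

In case 2 both replies are copies. These copies are disjoint, so by (b) the target is a keyed vertex $(y,f)$. By (c), the tuple $a$ is open for $f$. By (a) and (b), the reply to $z_a$ is the leg $y$, and then the reply to $o_y$ is the target. This takes $k+4$ queries.
\end{proof}

\subsection{The adversary}\label{sec:adversary}

From now on the target is a uniformly random keyed vertex $(y,f)$.

Define a projection $\pi\colon V(G)\to V(B)$. A vertex of a copy goes to the vertex it copies, and the root of a gadget goes to the root of $B$. The $j$-th vertex of a leg $y'$, for $1\le j\le h$, goes to the ancestor of $y'$ at depth $j$. The whole cluster $y'$ goes to $y'$. An edge is \emph{flat} if its ends have the same image. The flat edges are those with an end in a cluster and those joining the root of a gadget to the root of a copy. Every other edge is mapped onto an edge of $B$. Hence a path from $u$ to $v$ with $t$ flat edges has length at least $\dist_B(\pi(u),\pi(v))+t$.

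Call a query $q$ \emph{decisive} if $\pi(q)=y$ or $q$ lies in an open lock. The next lemma says that all other queries, apart from the roots $c_i$, can be answered as binary questions that ignore the key.

\begin{lemma}\label{lem:pairs}
For each $y\in Y$ and each vertex $q\notin\{c_1,\dots,c_k\}$ with $\pi(q)\ne y$, there are two distinct replies $u_0,u_1$ to $q$ and a bit $\chi=\chi(q,y)$ with the following properties.
\begin{enumerate}
\item[(i)] For every key $f$ such that $q$ is not decisive for the target $(y,f)$, the reply $u_\chi$ is correct and the reply $u_{1-\chi}$ is incorrect.
\item[(ii)] The ordered pair $(u_0,u_1)$ is determined by $q$ and by whether $\pi(q)$ is a nonempty prefix of the address of $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\dist_B(\pi(q),y)\ge1$. A yes-answer at $q$ is incorrect, and the last edge of every path to $\target=(y,f)$ is flat.

\smallskip\noindent
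Case 1: $q$ is the root of a lock. Let $u_0$ be the root of its copy, let $u_1=q$, and let $\chi=0$. Property (i) is Lemma~\ref{lem:replies}(b).

\smallskip\noindent
Case 2: $q$ lies in a cluster $y'\ne y$. Let $u_0$ be the port $y'$ in the copy of one fixed lock, let $u_1=q$, and let $\chi=0$. The first edge of every path to $\target$ is flat too, so its length is at least $\ell+2$. The path through this copy attains the bound. Thus $u_0$ is correct and
\begin{equation}\label{eq:cluster}
\dist(q,\target)=\dist_B(y',y)+2 .
\end{equation}

\noindent
Case 3: $q$ lies in a copy. Every path to $\target$ has length at least $\ell+1$, and the route through the copy and $o_y$ has length $\ell+2$. A path of length $\ell+1$ has no flat edge except its last one, so until then it follows the copy towards its port $y$. For either value of the distance, the neighbor of $q$ in the copy towards $y$ is a correct reply. Any other neighbor in the copy is at distance at least $\ell+2$ from $\target$, so it is incorrect.

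If $q$ has one neighbor in the copy, pair it with $q$. If $q$ has two, take both in a fixed order. If $q$ has three, let $u_0$ be the parent. Let $u_1$ be the inner child if $\pi(q)$ is a prefix of the address of $y$, and the side child otherwise. In every case the pair contains the neighbor towards $y$, and $\chi$ is its index.

\smallskip\noindent
Case 4: $q$ is the $j$-th vertex of a leg $y'$. Let $u_0$ be its neighbor towards the root. Let $u_1$ be the next vertex of the leg, or $o_{y'}$ if $j=h$. Suppose that the lock is not open. A path from $q$ to $\target$ first runs to one of the ends of the leg. The best route through the root has length $j+h+2$, by Lemma~\ref{lem:replies}(b). The best route through the port has length $h-j+2$ if $y'=y$. If $y'\ne y$, it has length $h-j+3+\dist_B(y',y)$ by~\eqref{eq:cluster}, and it may use $o_{y'}$.

The second length minus the first is $-2j$ or $\dist_B(y',y)+1-2j$, respectively. The latter number is odd, because all leaves of $B$ have the same depth. So the difference is nonzero and does not depend on $f$. Exactly one of $u_0,u_1$ is therefore correct, and $\chi$ is its index.
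\end{proof}

The adversary answers a non-decisive query $q\notin\{c_1,\dots,c_k\}$ in step $t$ with $u_{\chi\oplus\xi_t}$. Here $\xi_1,\xi_2,\dots$ are independent bits, each equal to $1$ with probability $p$. It answers a decisive query with a fixed correct reply if $\xi_t=0$, and with a fixed incorrect reply otherwise. Queries to $c_i$ are answered by a \emph{hint rule}, to be chosen later. A hint rule uses only $i$, $f$ and fresh randomness, and its reply is correct with probability exactly $1-p$.

We analyze an \emph{ideal game}, which differs in two ways. It stops at the first query with $\pi(q)=y$, and it gives the reply $u_{\chi\oplus\xi_t}$ even inside open locks. For a strategy with $T$ queries, regard the output as query number $T+1$. In the ideal game, let $\Pleaf$ be the probability that one of these $T+1$ queries has $\pi(q)=y$. Let $\Plock$ be the probability that one of the first $T$ queries lies in an open lock. The two games agree until the first decisive query, and a correct output has projection $y$. Hence
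\begin{equation}\label{eq:split}
\Pr[\text{the strategy returns }\target]\le\Pleaf+\Plock .
\end{equation}

\begin{lemma}\label{lem:volume}
Fix $p$ and $0<\eta<1$. If $T\le(1-\eta)\,r\log_2k/I(p)$, then $\Pleaf=o(1)$ as $k\to\infty$, uniformly over the other parameters, the hint rule and the strategy.
\end{lemma}
\begin{proof}
Fix $f$, the random bits of the strategy and those of the hint rule. The ideal game is now determined by $y$ and $\xi=(\xi_1,\dots,\xi_T)$. Call $(y,\xi)$ \emph{winning} if some query has projection $y$, and let $\tau\le T+1$ be the first such step. We encode a winning pair by a triple $(\tau,J,\beta)$.
\begin{itemize}
\item $J$ is the set of steps $t<\tau$ in which $\pi(q_t)$ is a nonempty prefix of the address of $y$ and differs from the projections of all earlier queries. Thus $|J|\le r$.
\item $\beta\in\{0,1\}^T$ has $\beta_t=\chi(q_t,y)\oplus\xi_t$ if $t<\tau$ and $q_t\notin\{c_1,\dots,c_k\}$, and $\beta_t=\xi_t$ otherwise.
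\end{itemize}
The triple allows us to replay the game without knowing $y$. Indeed, the set $J$ and the earlier queries tell us whether $\pi(q_t)$ is a nonempty prefix. By Lemma~\ref{lem:pairs}(ii) this gives the pair $(u_0,u_1)$, and the reply is $u_{\beta_t}$. The replies at the roots $c_i$ are determined by what we fixed. We thus recover $y=\pi(q_\tau)$, and then $\xi$ from $\beta$. So the encoding is injective.

Put $T_0=r\log_2k/I(p)$, which is at least $r$ and at least $T$. We have $\sum_{i\le r}\binom Ti\le(T_0/r)^r(1+r/T_0)^T\le(eT_0/r)^r$. Hence there are at most $(T+1)(eT_0/r)^r\,2^T$ winning pairs.

A vector $\xi$ with $x$ ones has probability $2^{-TH(p)}\Gamma^{pT-x}$. By Hoeffding's inequality, $x<pT-T_0^{2/3}$ has probability at most $\exp(-2T_0^{1/3})$. Since $y$ is uniform on $k^r$ leaves,
$$\Pleaf\le\exp\bigl(-2T_0^{1/3}\bigr)+k^{-r}\,2^{T I(p)}\,(T+1)\left(\frac{eT_0}{r}\right)^{r}\Gamma^{T_0^{2/3}} .$$
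The first term tends to $0$. The binary logarithm of the second is at most
$$-\eta\, r\log_2k+\bigo(r\log\log k)+\bigo\bigl((r\log k)^{2/3}\bigr),$$
which tends to $-\infty$ uniformly in $r\ge1$.
\end{proof}

\section{Arbitrary Adversaries}

Take $m=k$ and $s=\lceil(1-p)k\rceil$, and write $G(k,r)$ for the resulting graph. The hint rule returns each of the $k$ hints with probability $(1-p)/s$, and a yes-answer with the remaining probability. This is a distribution because $(1-p)k\le s$. By Lemma~\ref{lem:replies}(c), the reply is correct with probability exactly $1-p$ for every key, so the rule is legal.

\begin{lemma}\label{lem:hard}
Fix $p$ and $0<\eta<1$. A strategy for $G(k,r)$ with $T\le(1-\eta)\,r\log_2k/I(p)$ queries succeeds against this adversary with probability at most $e^2\,T(1-p)^k+o(1)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The hint rule ignores $f$, so the whole ideal game is independent of $f$. Each query therefore lies in an open lock with probability at most
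$$\left(\frac sk\right)^k\le(1-p)^k\left(1+\frac{1}{(1-p)k}\right)^k\le e^2(1-p)^k .$$
Thus $\Plock\le e^2\,T(1-p)^k$. The claim follows from~\eqref{eq:split} and Lemma~\ref{lem:volume}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (The lower bound)}

Let $\Lambda=\min\{(1-p)^{-d},\log_2n\}$, which is large when $n$ and $d$ are. Choose
$$k=\bigl\lfloor\log_{1/(1-p)}\Lambda\bigr\rfloor-4,\qquad r=\left\lfloor\frac{\Lambda}{2\log_2k}\right\rfloor .$$
Then $\Lambda\le(1-p)^{-k-5}$. Since $\frac1{1-p}<2$, we get $1\le r\le\Lambda\le2^k/k$ for large $\Lambda$, so~\eqref{eq:params} holds.

By Lemma~\ref{lem:noiseless}, $D(G(k,r))\le k+4\le d$. By Lemma~\ref{lem:size}, the binary logarithm of the number of vertices is at most $\Lambda/2+2k\log_2k\le\Lambda\le\log_2n$.

Let $T\le\gamma\Lambda$ for a constant $\gamma\le\frac18$. For large $\Lambda$ we have $r\log_2k\ge\Lambda/4$, so Lemma~\ref{lem:hard} applies with $\eta=\frac12$. It bounds the success probability by $e^2\gamma(1-p)^{-5}+o(1)$. This is less than $1-\delta$ if $\gamma$ is small enough. Hence $N(G(k,r))=\Omega(\Lambda)$. \qed

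\medskip
The same lower bound holds for the expected number of queries. Indeed, by Markov's inequality, cutting a strategy off after $2/(1-\delta)$ times its largest expected length leaves a success probability of at least $(1-\delta)/2$.

\subsection{Proof of Theorem~\ref{thm:main} (The upper bound)}

The bound $\bigo(\log n)$ is~\eqref{eq:DLU}. For the other bound let $G$ be any graph with $D(G)\le d$, and put $\theta=1-p$. Extend an optimal noiseless strategy to one that makes exactly $d$ queries and outputs some vertex after every sequence of replies. Let $n_0=1$, and for $i\in[d]$ let $n_i$ be the least power of two that is at least $\theta^{-(d+i)/2}$. Then $n_{i-1}$ divides $n_i$.

\begin{mdframed}
\begin{algo}\label{alg:clone} (Restarts with shared prefixes.)

\smallskip\noindent
Start with one empty run of the noiseless strategy.\\
For $i=1,\dots,d$: replace each run by $n_i/n_{i-1}$ clones, and let each clone separately ask its $i$-th query.\\
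Return the list of outputs of the $n_d$ final runs.
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:clone}
Algorithm~\ref{alg:clone} makes at most $4\theta^{-d}/p$ queries and returns at most $2\theta^{-d}$ vertices. The list contains $\target$ with probability at least $\frac13$.
\end{lemma}
\begin{proof}
We have $\sum_{i=1}^d\theta^{(d-i)/2}\le1/(1-\sqrt\theta)\le2/p$. The first two claims follow from this and from $n_i\le2\theta^{-d}\theta^{(d-i)/2}$.

Let $Z$ count the final runs that met no error. Each of them outputs $\target$, whichever correct replies it received. The pattern of cloning is fixed in advance, so $Z$ depends only on the error coins, and $\E[Z]=n_d\theta^d$.

Pick two final runs independently and uniformly, and let $K$ be the number of steps they share. Then $\Pr[K\ge i]=1/n_i$, and both runs are free of errors with probability $\theta^{2d-K}$. Therefore
$$\frac{\E[Z^2]}{\E[Z]^2}=\E\bigl[\theta^{-K}\bigr]=1+\sum_{i=1}^d\frac{\theta^{-i}-\theta^{-(i-1)}}{n_i}\le1+p\sum_{i=1}^d\theta^{(d-i)/2}\le3 .$$
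By the Cauchy--Schwarz inequality, $\Pr[Z>0]\ge\frac13$.
\end{proof}

Run Algorithm~\ref{alg:clone} $\lceil3\ln(2/\delta)\rceil$ times. The combined list has $\bigo(\theta^{-d})$ vertices and contains $\target$ with probability at least $1-\delta/2$. Applying Lemma~\ref{lem:list} with $\delta/2$ gives $N(G)=\bigo((1-p)^{-d})$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} (The leading constant)}

Let $A=2e^2/((1-\delta)I(p))$ and choose
$$k=\bigl\lceil\log_{1/(1-p)}(A\log_2n)\bigr\rceil,\qquad r=\left\lfloor\frac{\log_2n}{\log_2k}\right\rfloor-2k .$$
For large $n$ we have $1\le r\le\log_2n\le(1-p)^{-k}\le2^k/k$, and $r\log_2k=(1-o(1))\log_2n$. By Lemmas~\ref{lem:size} and~\ref{lem:noiseless}, the graph $G(k,r)$ has at most $n$ vertices and satisfies the claimed bound on $D(G)$.

Fix $0<\eta<1$ and let $T\le(1-\eta)\,r\log_2k/I(p)$. Then $T\le\log_2n/I(p)$, so Lemma~\ref{lem:hard} bounds the success probability by
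$$\frac{e^2}{A\,I(p)}+o(1)=\frac{1-\delta}2+o(1).$$
This is less than $1-\delta$ for large $n$. Since $\eta$ is arbitrary, $N(G(k,r))\ge(1-o(1))\log_2n/I(p)$. \qed

\section{Consistent Adversaries}

\subsection{Proof of Theorem~\ref{thm:consistent} (The upper bound)}

Let $\lambda=\lceil\log_\Gamma(2d/\delta)\rceil$. Simulate an optimal noiseless strategy in at most $d$ phases. In each phase repeat the current query until one reply outnumbers all the others together by $\lambda$, and accept that reply.

Let $W$ be the number of correct replies so far minus the number of errors. An incorrect reply is accepted only if $W$ drops by $\lambda$ during the phase. So this happens in some phase with probability at most $d\,\Gamma^{-\lambda}\le\delta/2$.

All correct replies within a phase are equal, so $W$ gains at most $\lambda$ in a phase. If the simulation is unfinished after $T=\lceil(d\lambda+(d\lambda)^{2/3})/(1-2p)\rceil$ steps, then $W\le d\lambda$ at that time. By Hoeffding's inequality this has probability $o(1)$. We stop after $T$ steps, and $T=(1+o(1))\,d\log_\Gamma d/(1-2p)$. \qed

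\subsection{Proof of Theorem~\ref{thm:consistent} (The lower bound)}

Take $k=d-4$, $r=k^2$, $m=2$ and $s=1$. For large $d$ these satisfy~\eqref{eq:params}, and $D(G)\le d$ by Lemma~\ref{lem:noiseless}. The only valid hint at position $i$ is $f_i$, and the only open lock is $a=f$. The hint rule returns $f_i$ with probability $1-p$ and the other hint with probability $p$. With this rule the adversary of Section~\ref{sec:adversary} is consistent.

Fix $0<\eta<1$ and let $T=\lfloor(1-\eta)\,k\log_\Gamma k/(1-2p)\rfloor$. Since $T=o(r\log k)$, Lemma~\ref{lem:volume} gives $\Pleaf=o(1)$. By~\eqref{eq:split}, it remains to show that $\Plock=o(1)$.

Condition on $y$, on $\xi$ and on the random bits of the strategy. In the ideal game only the hints depend on $f$. At a given moment and for $a\in\mathbb Z_2^k$, let $L_i(a)$ be the number of replies to $c_i$ equal to $a_i$ minus the number of the other replies to $c_i$. Put $L(a)=\sum_iL_i(a)$. Bayes' rule and the convexity of $x\mapsto\ln(1+\Gamma^{-x})$ give
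$$\Pr[f=a\mid\text{history}]=\prod_{i=1}^k\frac1{1+\Gamma^{-L_i(a)}}\le\left(1+\Gamma^{-L(a)/k}\right)^{-k}.$$
Let $L^*=(1-\eta/2)\,k\log_\Gamma k$. If $L(a)\le L^*$, then the right-hand side is at most $(1+k^{\eta/2-1})^{-k}\le2^{-k^{\eta/2}}$. Hence, with probability at least $1-T\,2^{-k^{\eta/2}}=1-o(1)$, the strategy never queries the lock $f$ at a moment when $L(f)\le L^*$.

Finally, the successive values of $L(f)$ are partial sums of at most $T$ independent $\pm1$ variables of mean $1-2p$. We have $L^*-(1-2p)T=\Omega(T)$. By Hoeffding's inequality and a union bound, $L(f)$ ever exceeds $L^*$ with probability at most $Te^{-\Omega(T)}=o(1)$. Thus $\Plock=o(1)$, and $N^{\mathrm c}(G)>T$ for large $d$. Since $\eta$ is arbitrary, the theorem follows. \qed

\section{Trees}

In online prediction a learner repeatedly sees an instance, predicts its binary label, and is then told the label. The \emph{Littlestone dimension} of a class of binary functions equals the least number of mistakes that a deterministic learner can guarantee when all labels come from one function in the class~\cite{Lit}.

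\begin{proposition}[Alon et al.~\cite{Alon}]\label{prop:regret}
There is an absolute constant $C$ with the following property. For every class of Littlestone dimension $L$ on a finite domain and every $T$, there is a randomized learner whose expected number of mistakes on any sequence of $T$ labeled instances exceeds that of each function in the class by at most $C\sqrt{LT}$.
\end{proposition}

The same bound holds for shorter sequences, as one can pad them with instances labeled by the function in question.

Let $G$ be a tree with at least two vertices. The instances are the edges of $G$. A vertex $v$ defines the function that labels each edge by its endpoint closer to $v$.

\begin{lemma}\label{lem:ldim}
This class has Littlestone dimension at most $D(G)$.
\end{lemma}
\begin{proof}
The learner follows an optimal noiseless strategy. It predicts with the function of the vertex $q$ that the strategy is about to query or output. A mistake on an edge shows that this edge lies on the path from $q$ to $\target$. This determines the correct reply to $q$, and the learner passes it to the strategy. After at most $D(G)$ mistakes we have $q=\target$, and there are no further mistakes.
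\end{proof}

\subsection{Proof of Theorem~\ref{thm:trees} (Search by online prediction)}

Write $d=D(G)$ and $T=\lceil\varepsilon^{-2}(4C^2d+2\ln\delta^{-1})\rceil$. Since $I(p)\le4\varepsilon^2$, this is within the claimed bound. Take the learner of Proposition~\ref{prop:regret}. Given a sequence of labeled edges, direct each edge of $G$ towards an endpoint that the learner would predict with probability at least $\frac12$ if this edge came next. Every orientation of a tree has a sink, that is, a vertex with no outgoing edge. The counter below pairs yes-answers with no-answers, as in the analyses of~\cite{DTUW,DLU}.

\begin{mdframed}
\begin{algo}\label{alg:tree} (Noisy search in a tree.)

\smallskip\noindent
Start with the empty sequence, a sink $q$ of its orientation, and a counter $g=0$.\\
In each of $T$ steps query $q$.
\begin{itemize}
\item After a yes-answer, increase $g$ by one.
\item After a no-answer with $g>0$, decrease $g$ by one.
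\item After a no-answer $u$ with $g=0$, append the edge $qu$ with label $u$ to the sequence, and let $q$ be a sink of the new orientation.
\end{itemize}
Return $q$.
\end{algo}
\end{mdframed}

Let $M$ be the final length of the sequence, $P$ the number of decrements, and $g$ the final value of the counter. Then $T=M+2P+g$. Let $M'$ be the number of appended labels that disagree with the function of $\target$. Each of them comes from an error.

Every appended edge was directed towards $q$ and received the other label. So on the final sequence the learner makes at least $M/2$ mistakes in expectation. Proposition~\ref{prop:regret} and Lemma~\ref{lem:ldim} give $M'\ge M/2-C\sqrt{dT}$.

Each decrement is matched with an earlier yes-answer at the same vertex, and at least one of these two replies is an error. If the output is wrong, then the $g$ unmatched yes-answers are errors too. In that case the number of errors is at least
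$$M'+P+g\ge\frac T2-C\sqrt{dT}\ge\left(p+\frac\varepsilon2\right)T .$$
By Hoeffding's inequality this has probability at most $e^{-\varepsilon^2T/2}\le\delta$. \qed

\appendix
\section{Delegated Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $\lambda=\lceil\log_\Gamma(2/\delta)\rceil$ and $T=\lceil\lambda M/\varepsilon+2\varepsilon^{-2}\ln(2/\delta)\rceil$. Go through the list in order. Query the current vertex until its no-answers outnumber its yes-answers by $\lambda$, and then move to the next vertex, if there is one. After $T$ queries return the current vertex.

Once we reach $\target$, we ever leave it with probability at most $\Gamma^{-\lambda}\le\delta/2$. Suppose that we do not reach it within $T$ queries. Then every yes-answer was an error, and in total the no-answers outnumber the yes-answers by less than $\lambda M\le\varepsilon T$. So there were more than $(T-\varepsilon T)/2=(p+\varepsilon/2)T$ errors. This has probability at most $e^{-\varepsilon^2T/2}\le\delta/2$.
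\end{proof}

\end{document}
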